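\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\dsf}{\text{DSF}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Limits of Digit Selection in Digit Serial Division\\
{\large\it (trading reciprocal accuracy for digit width)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digit serial method for division selects each radix-$\beta$ digit from the product of the partial remainder and a reciprocal of relative accuracy $\Sigma\le1/3$.
The Proxy Theorem of Ferguson et al.\ bounds the normalized errors, or tails, uniformly only when $S=\beta\Sigma<1$.
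We ask how small arbitrary digit selection functions can make the tails after finitely many start-up steps.
Our lower bounds assume that the reciprocal is constant on an interval of relative half-width $\Sigma$, as in a lookup table.
For real operands and $S\le1/2$, the Proxy Theorem with rounding to nearest is optimal to within a factor $1-5\Sigma$.
For every $S\ge1$ we construct a method with tails $O(S^{5/2})$, so bounded digits are possible in every radix with a selection function that never reads the divisor.
On real operands, measurable selection functions cannot do better than $S^{2-o(1)}$.
On $k$-bit operands, with power-of-two radices and $2\log_2\beta\le k\le S^{o(1)}$, the optimum is $S^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Let $V=X/Y$ be a quotient whose digits are to be produced one at a time in radix $\beta$.
The digit serial method (DSM) of Ferguson, Bingham, Erk\"ok, Harrison and Leslie-Hurd~\cite{dsm} multiplies the partial remainder by an approximation of $1/Y$ with relative error at most $\Sigma$. It then shifts the product and rounds it to an integer, with error at most $\Omega\ge1/2$.
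Put $S=\beta\Sigma$.
The tail bounds given by their Proxy Theorem tend to $\Omega/(1-S)$ if $S<1$, and to infinity otherwise.

This paper examines how far those bounds can be improved when rounding is replaced by any function of the same product. The results concern the tails after finitely many start-up steps, and are as follows.
\begin{itemize}
\item For $S\le1/2$ and real operands, no selection functions achieve a bound below $(1-5\Sigma)/(2(1-S))$ (Theorem~\ref{thm:small}).
\item For $S\le1$ and $\beta\ge6$, a rule with two slopes achieves $\Omega(1+2S)$. This improves on the Proxy Theorem as soon as $S>1/2$ (Theorem~\ref{thm:kink}).
\item For $S\ge2$, real operands and measurable selection functions, the best bound lies between constant multiples of $S^2/\log^4S$ and $S^{5/2}$ (Theorems~\ref{thm:reallow} and~\ref{thm:realup}).
\item For $k$-bit operands and power-of-two radices, it lies between constant multiples of $S$ and $S(k/\log S)^2$, provided $S\ge2$, $k\ge2\log_2\beta$ and $\lceil(2k+1)/\log_2S\rceil\le S$ (Theorems~\ref{thm:finup} and~\ref{thm:finlow}).
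\end{itemize}
The upper bounds hold for every reciprocal of accuracy $\Sigma\le1/3$, with $k$-bit values in the last item. The lower bounds hold whenever one value of the reciprocal serves an interval of divisors of relative half-width $\Sigma$.

Selection that ignores the divisor is classical in radix $2$~\cite{robertson}.
In higher radices it is obtained by first scaling the divisor to within $O(1/\beta)$ of $1$~\cite{svoboda,elm}, and this is also done with over-redundant digits~\cite{mc}.
The closest earlier lower bound is the condition on the number of divisor bits in an SRT table; see~\cite{kornerup}.
It requires a valid digit for every remainder inside the error bound, whether or not that remainder occurs.
Our lower bounds do not make this assumption, and our constructions exploit the remainders that do not occur.

For large $S$, the constructions use the remainder itself to remember the divisor.
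Passing information through the controlled state is an idea from control theory~\cite{witsenhausen}, and one construction borrows the invariance behind residue codes~\cite{avizienis}.
Memoryless feedback can fail to stabilize an uncertain linear system globally~\cite{shw}, but a divider needs only boundedness from its actual initial states.

\section{Designs and Tail Bounds}

We use the scaling and the division algorithm of~\cite{dsm}.
Thus $X\in[1/2,1)$, $Y\in[1,2)$, $V\in(1/4,1)$, and $g(Y)$ approximates $1/Y$. The algorithm is
\[
R_0=X,\qquad v_{i+1}=\dsf_{i+1}(\beta_{i+1}g(Y)R_i),\qquad R_{i+1}=\beta_{i+1}R_i-v_{i+1}Y .
\]
With $B_i=\beta_1\cdots\beta_i$, the \emph{head} is $H_i=\sum_{j\le i}v_j/B_j$ and the \emph{tail} is $T_i=B_i(V-H_i)=R_i/Y$. Whatever the digits are,
\begin{equation}\label{eq:cong}
R_i-B_iX\in Y\ints .
\end{equation}
Put $\lambda=g(Y)Y$. The \emph{proxy} $P_i=g(Y)R_i=\lambda T_i$ satisfies
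\[
P_{i+1}=\beta_{i+1}P_i-\lambda v_{i+1} .
\]
The selection function sees $P_i$. It does not see $\lambda$ or the earlier digits.

\begin{defn}
A \emph{design of radix $\beta$} consists of integers $\beta_i\ge2$, all but finitely many equal to $\beta$, and functions $\dsf_i:\reals\to\ints$.
It is \emph{binary} if every $\beta_i$ is a power of two.
A number $t$ is an \emph{eventual tail bound} on a set of inputs if there is an $i_0$ such that $\abs{T_i}\le t$ for all $i\ge i_0$ and all those inputs.
\end{defn}

We take $i_0\ge2$ so large that $\beta_{i+1}=\beta$ for $i\ge i_0$, and call such $i$ \emph{late}.
For late $i$ we have $B_i\ge4$, $\abs{R_i}\le2t$ and $\abs{v_{i+1}}\le(\beta+1)t$.
Conversely, if $H_i\to V$ and the digits are bounded by $a$ from some fixed step on, then $a/(\beta-1)$ is an eventual tail bound.
So the tails measure the size of the digit set relative to the radix.

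\begin{defn}
The reciprocal $g$ has \emph{accuracy $\Sigma$} if $\abs{\lambda-1}\le\Sigma$ for every $Y$.
A \emph{cell of width $\Sigma$} is an interval $[Y_0,Y_1]\subset[1,2)$ on which $g$ is constant and for which $(Y_1-Y_0)/(Y_1+Y_0)=\Sigma$.
\end{defn}

The best constant on a cell of width $\Sigma$ has accuracy exactly $\Sigma$ there.
The length $\Delta=Y_1-Y_0$ lies in $[2\Sigma,4\Sigma]$, and within the cell $v_{i+1}$ depends only on $i$ and $R_i$.

Throughout, $0<\Sigma\le1/3$ and $S=\beta\Sigma$, so accuracy $\Sigma$ implies $2/3\le\lambda\le4/3$.
We write $\rnd$ for rounding to a nearest integer.
Where we leave a selection function unspecified, it is $\rnd$.
Each function constructed below then stays within a bounded distance of its argument, as~\cite{dsm} requires.

\lead{The containment barrier}
The usual analysis asks that every remainder with $\abs{R}\le tY$ be sent to another such remainder.
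Applying this to $R=tY_0$ at both ends of a cell gives $(\beta-1)t\le v\le\beta tY_0/Y_1+t$, and hence $(\beta-1)\Sigma\le1$.
No digit set, however wide, takes that analysis past this limit.

\section{DSM Using Rounding}

By the Proxy Theorem, rounding to nearest achieves every eventual tail bound above $1/(2(1-S))$ when $S<1$. For $S\le1/2$ this is nearly the best possible.

\begin{thm}\label{thm:small}
Let $S\le1/2$ and let $[Y_0,Y_1]$ be a cell of width $\Sigma$.
If a design of radix $\beta$ has eventual tail bound $t$ for all real $X\in[1/2,1)$ and $Y\in\{Y_0,Y_1\}$, then
\[
t\ge\frac{1-5\Sigma}{2(1-S)} .
\]
\end{thm}

\begin{proof}
We may assume $t<1$. Put $\gamma=1-t$, $\delta=Y_1/Y_0-1=2\Sigma/(1-\Sigma)$ and $r_i=R_i/Y_0$.
A late step with digit $v$ sends $r$ to $\beta r-v$ for the divisor $Y_0$, and to $\beta r-v(1+\delta)$ for $Y_1$.

Let $m_j=\gamma+j\delta$. Say that an integer $j\ge0$ is \emph{reached} if, for some late $i$, the remainder $r_i$ takes every value in $(-m_j,m_j)$ for each of the two divisors.
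By \eqref{eq:cong}, a late tail takes every value modulo $1$ as $X$ varies.
If $\abs{x}<\gamma$, no other number congruent to $x$ lies in $[-t,t]$. Therefore $0$ is reached.
Every reached $j$ has $m_j\le t$, so there is a largest one. Call it $j$, and put $\ell=j+1$. We claim that
\begin{equation}\label{eq:stop}
\beta m_j<\ell(1+\delta)+\gamma .
\end{equation}

Suppose not. Then, at a step $i$ where $j$ is reached, each $z\in(\ell-\gamma,\ \ell(1+\delta)+\gamma)$ occurs as $\beta r_i$ for both divisors. The digit $v$ selected for it satisfies
\[
\ell-1<z-t\le v\le z/(1+\delta)+t<\ell+1 ,
\]
so $v=\ell$. Hence $r_{i+1}$ covers $(-\gamma,m_\ell)$ for $Y_0$ and $(-m_\ell,\gamma)$ for $Y_1$.
In the same way $-z$ forces the digit $-\ell$, so $r_{i+1}$ also covers the mirror images of these intervals.
Thus $\ell$ is reached, a contradiction.

Inequality \eqref{eq:stop} says that $(\beta-1)m_j<j+1+\delta$. Multiply by $\delta$ and use $j\delta=m_j-\gamma$. Since $(\beta-1)\delta\le1$, we obtain
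\[
1-t-\delta-\delta^2<(1-(\beta-1)\delta)\,m_j\le(1-(\beta-1)\delta)\,t .
\]
The result follows because $2-(\beta-1)\delta=2(1-S)/(1-\Sigma)$ and
\[
(1-\Sigma)(1-\delta-\delta^2)=1-3\Sigma-4\Sigma^2/(1-\Sigma)\ge1-5\Sigma . \qedhere
\]
\end{proof}

\section{DSM Using Two Slopes}

Put $\lambda_\pm=1\pm\Sigma$. Suppose small proxies are rounded as though $\lambda$ were $\lambda_-$.
A large proxy is then evidence that $\lambda$ is larger, and the next selection can use that evidence.

Let $D:\reals\to\ints$ satisfy $\abs{D(z)-z}\le\Omega$ for all $z$. Select $v_1=D(\beta_1P_0/\lambda_-)$.
For $i\ge1$, write $P_i=a+e$, where $a$ is the point of $[-\Omega\lambda_-,\Omega\lambda_-]$ nearest to $P_i$, and select
\begin{equation}\label{eq:kink}
v_{i+1}=D(\beta a/\lambda_-+\beta e/\lambda_+) .
\end{equation}

\begin{thm}\label{thm:kink}
Let $S\le1$, $\beta_1\lambda_+\le\Omega\beta\lambda_-$, and $\beta_i=\beta$ for $i\ge2$.
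For every $g$ of accuracy $\Sigma$, this design has $\abs{T_i}\le\Omega(1+2S)$ for all inputs and all $i\ge1$.
\end{thm}

\begin{proof}
Put $d=\lambda-\lambda_-$. Since $d/\lambda\le2\Sigma$, it suffices to prove by induction that $\abs{P_i}\le\Omega(\lambda+\beta d)$.
For $i=1$ this follows from $\abs{P_1}\le\beta_1\lambda_+d/\lambda_-+\Omega\lambda$.

For the inductive step assume $P_i\ge0$; the other case is symmetric. Then $0\le e\le\Omega(\beta+1)d$, and
\[
P_{i+1}=-\frac{\beta ad}{\lambda_-}+\frac{\beta e(\lambda_+-\lambda)}{\lambda_+}+\omega,\qquad\abs{\omega}\le\Omega\lambda .
\]
The first term lies in $[-\Omega\beta d,0]$, and it equals $-\Omega\beta d$ whenever $e>0$.
The second lies in $[0,2\Omega\beta d]$ because $(\beta+1)\Sigma\le\lambda_+$.
Their sum therefore has magnitude at most $\Omega\beta d$.
\end{proof}

The choice $\beta_1=2$ is allowed whenever $\beta\ge6$.
For $0<S<1$, the inequality $1+2S<1/(1-S)$ holds exactly when $S>1/2$.
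So the constant $1/2$ in the hypothesis of Theorem~\ref{thm:small} cannot be increased.

\section{DSM for Real Operands}

\lead{A lower bound}
Divide a cell into about $S$ blocks of length about $1/\beta$.
A large remainder must nearly identify the block of its divisor, or the next remainder would overflow.
On the other hand, the divisors in one block spread the remainders over a set of measure about $S$.
The following proof makes these two observations precise.

\begin{thm}\label{thm:reallow}
There is an absolute constant $c_0>0$ with the following property.
Let $S\ge2$, and let a design of radix $\beta$ have Borel measurable selection functions.
If $t$ is an eventual tail bound for all real $X\in[1/2,1)$ and all real $Y$ in a cell of width $\Sigma$, then
\[
t\ge c_0S^2/\log^4S .
\]
\end{thm}

\begin{proof}
Late tails take every value modulo $1$, so $t\ge1/2$. We may assume $t\le S^2$.
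Choose $X$ and $Y$ independently and uniformly from their ranges.
For late $i$, the number $B_iX$ is uniform on an interval longer than $Y$.
By \eqref{eq:cong}, $R_i$ has density at most $2$ given $Y$. So $(Y,R_i)$ has density at most $2/\Delta\le1/\Sigma$.

Call an input \emph{calm at $i$} if $\abs{R_i}\ge1/8$ and $\abs{R_{i+1}}\le2\abs{R_i}$.
With probability at least $1/2$ we have $\abs{R_{i_0}}\ge1/8$.
Late remainders are bounded by $2t$, so each such input is calm at one of the first $\lceil\log_2(16t)\rceil$ late steps.
We can therefore fix a late $i$ at which the probability $q$ of being calm satisfies $1/q=O(\log S)$.

Let $v(x)$ be the digit selected when $R_i=x$, and $v'(y)$ the digit selected when $R_{i+1}=y$.
Divide the cell into $N=\lceil\beta\Delta\rceil$ equal closed blocks.
Then $2S\le N\le\min(\beta,5S)$, and an interval of length $L$ meets at most $2\beta L+2$ blocks.
For each block $J$, define the Borel sets
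\begin{align*}
U_J&=\{x: 1/8\le\abs{x}\le2t,\ \exists Y\in J:\abs{\beta x-v(x)Y}\le2\abs{x}\},\\
W_J&=\{y: \abs{y}\le2t,\ \exists Y\in J:\abs{\beta y-v'(y)Y}\le2t\}.
\end{align*}

If $x\in U_J$, then $\abs{v(x)}\ge(\beta-2)\abs{x}/2\ge\beta\abs{x}/4$.
The $Y$ satisfying the defining inequality thus lie in an interval of length $16/\beta$. So $x$ belongs to at most $34$ of the sets $U_J$, and
\begin{equation}\label{eq:U}
\sum_J\int_{U_J}\frac{dx}{\abs{x}}\le68\ln(16t)=O(\log S).
\end{equation}

If $y\in W_J$ and $\beta\abs{y}\ge4t$, then $\abs{v'(y)}\ge\beta\abs{y}/4$.
The corresponding $Y$ lie in an interval of length $16t/(\beta\abs{y})$, so $y$ belongs to at most $36t/\abs{y}$ of the sets $W_J$.
This count also holds when $0<\beta\abs{y}<4t$, because $N\le\beta$. Writing $\abs{W_J}$ for Lebesgue measure, we get
\begin{equation}\label{eq:W}
\sum_J\abs{W_J}\le\int_{-2t}^{2t}\min(N,36t/\abs{y})\,dy=O(t\log S).
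\end{equation}

Let $q_J$ be the probability that $Y\in J$ and the input is calm at $i$.
On this event $R_i\in U_J$ and $\beta R_i-v(R_i)Y\in W_J$. The density bound gives
\[
q_J\le\frac1\Sigma\int_{U_J}\frac{\abs{W_J}}{\abs{v(x)}}\,dx\le\frac4S\,\abs{W_J}\int_{U_J}\frac{dx}{\abs{x}} .
\]
Also $q_J\le1/N\le1/(2S)$. Take the geometric mean of these two bounds and sum over $J$. The Cauchy--Schwarz inequality, with \eqref{eq:U} and \eqref{eq:W}, yields
\[
q\le\frac{\sqrt2}{S}\sum_J\Big(\abs{W_J}\int_{U_J}\frac{dx}{\abs{x}}\Big)^{1/2}=O\Big(\frac{\sqrt t\,\log S}{S}\Big).
\]
Since $1/q=O(\log S)$, the theorem follows.
\end{proof}

\lead{A construction}
In the next design the proxy alternates between a wide \emph{strip}, whose position gives a coarse estimate of $\lambda$, and a narrow \emph{slot}, whose position gives a fine one.
Each step commits a large error. The positions are chosen so that two consecutive errors nearly cancel.

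Let $S\ge1$, so that $\beta\ge3$. Put
\[
h=144S,\qquad\delta=h^{-1/2}\le1/12,\qquad n=\lceil2S/\delta\rceil=\lceil24S^{3/2}\rceil .
\]
Divide $[1-\Sigma,1+\Sigma]$ into $n$ equal \emph{windows} with midpoints $\nu_1,\dots,\nu_n$, and define
\begin{align*}
c_j&=5h(n+j), & \kappa_j&=(1+1/\beta)c_j,\\
u_j(z)&=\beta(z/\nu_j-1), & x_j(z)&=-c_j-\kappa_ju_j(z).
\end{align*}
Note that $5hn<\kappa_j\le\frac{40}{3}hn$ and $\kappa_j\delta\le c_j/9$.

A \emph{mark} of window $j$ is a number $\mu$ with $\abs{u_j(\mu)}\le\delta$ and $x_j(\mu)\in10j+h\ints$.
Its slot is the interval $\abs{P-x_j(\mu)}\le4$.
The strip of window $j$ is the interval $\abs{P-c_j}\le2h$.
From the third digit on, the digit selected for the proxy $P$ is
\begin{equation}\label{eq:rule}
v=\begin{cases}
\rnd\big((\beta P-c_j)/\mu\big)&\text{in the slot of a mark $\mu$ of window $j$},\\[2pt]
\rnd\big(((\beta-1)P+2c_j)/\nu_j\big)&\text{in the strip of window $j$}.
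\end{cases}
\end{equation}

\begin{lem}\label{lem:disjoint}
The strips and slots are pairwise disjoint and lie in $[-12hn,12hn]$. In particular, \eqref{eq:rule} is well defined.
\end{lem}

\begin{proof}
The strips lie in $(0,10hn+2h]$, and their centers are $5h$ apart.
The slots of window $j$ have centers in $[-\frac{10}9c_j,-\frac89c_j]$, at least $h$ apart. They therefore lie in $[-12hn,0)$.

It remains to compare slots of windows $j\ne j'$. If two of these meet, their centers are within $8$ of each other.
For every window, $\kappa_j\delta\le\frac{40}3h(2S+\delta)\le28hS$.
Hence $5h\abs{j-j'}\le56hS+8$, and so
\[
10\le10\abs{j-j'}\le120S\le h-10 .
\]
The centers differ by $10(j-j')$ modulo $h$, so they are at least $10$ apart. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:return}
Let $\lambda\in[1-\Sigma,1+\Sigma]$, and let $\mu$ be a mark of window $j$ with $\abs{x_j(\lambda)-x_j(\mu)}\le h$.
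Under \eqref{eq:rule}, a proxy in the slot of $\mu$ moves to the strip of window $j$ and then back to the same slot.
\end{lem}

\begin{proof}
Drop the subscript $j$. Put $a=u(\mu)$, $d=u(\lambda)-a$ and $\theta=1-1/\beta$. Then
\[
\abs{a}\le\delta,\qquad\abs{\kappa d}\le h,\qquad\abs{d}\le\frac1{5n}\le\frac1{120},\qquad\kappa d^2\le\frac{h}{5n}\le\frac65 ,
\]
and $1+a/\beta\ge35/36$.
Below, $\omega_1$ and $\omega_2$ are rounding errors multiplied by $\lambda$, so each has magnitude at most $2/3$.

Let $P=x(\mu)+\xi$ with $\abs{\xi}\le4$. The next proxy is $c+e$, where
\[
e=(\beta P-c)(1-\lambda/\mu)+\omega_1 .
\]
Here $\beta P-c=-\beta(\kappa(1+a)-\xi)$ and $1-\lambda/\mu=-d/(\beta+a)$. Therefore
\[
e=\frac{\kappa d(1+a)}{1+a/\beta}+\eta,\qquad\text{where}\quad\eta=\omega_1-\frac{d\xi}{1+a/\beta},\quad\abs{\eta}\le0.71 .
\]
Thus $\abs{e}\le\frac{13}{12}\cdot\frac{36}{35}h+0.71<2h$, and $c+e$ lies in the strip.

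Since $\lambda/\nu=1+(a+d)/\beta$, the proxy after the strip step is
\begin{align*}
P''&=\beta(c+e)-\frac\lambda\nu\big((\beta+1)c+(\beta-1)e\big)+\omega_2\\
&=x(\mu)-\kappa d+(1-\theta(a+d))\,e+\omega_2 .
\end{align*}
Substitute for $e$ and use the identity $(1-\theta a)(1+a)=1+a/\beta-\theta a^2$. The term $-\kappa d$ cancels, leaving
\[
P''-x(\mu)=-\theta\,\frac{\kappa da^2+\kappa d^2(1+a)}{1+a/\beta}+(1-\theta(a+d))\,\eta+\omega_2 .
\]
Finally $\abs{\kappa da^2}\le h\delta^2=1$, so
\[
\abs{P''-x(\mu)}\le\tfrac{36}{35}(1+1.3)+1.1\cdot0.71+\tfrac23<4 . \qedhere
\]
\end{proof}

\begin{thm}\label{thm:realup}
For every $S\ge1$ there is a design with radices $2,2,\beta,\beta,\dots$ such that, for every $g$ of accuracy $\Sigma$ and all real inputs,
\[
\forall i\ge2:\abs{T_i}\le2^{16}S^{5/2},\qquad\forall i\ge1:\abs{v_i}\le2^{17}\beta S^{5/2} .
\]
Its selection functions are piecewise constant, and $\dsf_3=\dsf_4=\cdots$.
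\end{thm}

\begin{proof}
We use the first two digits to put $P_2$ in a suitable slot.
Let $M=1728n\beta$. Since $h\le48\beta$, we have $12hn\le M/3$.
Select $v_1=-M$, so that $P_1=\lambda(M+2V)$.

The second selection function takes $\hat\lambda$ to be the point of $[1-\Sigma,1+\Sigma]$ nearest to $P_1/M$. Then $\abs{\hat\lambda-\lambda}\le8/(3M)$.
It picks a window $j$ containing $\hat\lambda$, so $\abs{u_j(\hat\lambda)}\le3S/(2n)\le3\delta/4$.
It then defines $\mu$ by letting $x=x_j(\mu)$ be a point of $10j+h\ints$ nearest to $x_j(\hat\lambda)$.
We have $\abs{u_j(\mu)-u_j(\hat\lambda)}\le1/(10n)\le\delta/20$, so $\mu$ is a mark. Moreover,
\[
\abs{x_j(\lambda)-x}\le\frac{40hn}3\cdot\frac{3\beta}2\cdot\frac8{3M}+\frac h2<h .
\]

Select $v_2=2M-A$, where $A=\rnd(x/\hat\lambda-5/2)$.
Then $T_2=4V+A$ is within $2$ of $x/\hat\lambda$, because $1<4V<4$. Since $\abs{x}\le M/3$,
\[
\abs{P_2-x}\le2\lambda+\abs{x}\,\abs{\lambda/\hat\lambda-1}\le\frac83+\frac M3\cdot\frac4M=4 .
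\]
Lemmas~\ref{lem:disjoint} and~\ref{lem:return} now give $\abs{P_i}\le12hn$ for all $i\ge2$.
As $n\le25S^{3/2}$, it follows that $\abs{T_i}\le18hn\le2^{16}S^{5/2}$.
This bounds the digits from the third on, and the first two have magnitude at most $3M\le2^{17}\beta S^{3/2}$.
\end{proof}

\section{DSM for Finite Precision Operands}

A \emph{$k$-bit number} is a multiple of $2^{-k}$.
Such numbers have residues modulo any odd prime $p$, given by the ring homomorphism $\ints[1/2]\to\ints/p\ints$.
If a digit is a multiple of $p$, then $P_{i+1}\equiv\beta P_i\pmod p$ whatever the divisor is.
The residue can therefore store the leading bits of $\lambda$ indefinitely, and this beats the lower bound for real operands.

\begin{thm}\label{thm:finup}
Let $\beta$ be a power of two and $S\ge2$, and suppose that $K=\lceil(2k+1)/\log_2S\rceil$ is at most $S$.
There is a design with every radix equal to $\beta$ such that
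\[
\forall i\ge2:\abs{T_i}\le135\,SK^2
\]
whenever $g$ has accuracy $\Sigma$ and $X$, $Y$ and $g(Y)$ are $k$-bit numbers.
Its first two digits have $O(k+\log\beta)$ bits.
\end{thm}

\begin{proof}
Put $N=\lceil9SK\rceil\le10SK$ and $w=3N$.
For every positive integer $N$, the interval $(N,2N]$ contains more than $N/(3\ln(2N))$ primes~\cite[Sect.~5.2]{shoup}.
Here that number is at least $3SK/\ln(20S^2)\ge K$. Choose distinct primes $p_1,\dots,p_K$ in the interval.
The positive integer $4^k\lambda$ is less than $2^{2k+1}\le S^K<p_1\cdots p_K$.
So there is a least $j$ for which $\lambda$ is invertible modulo $p_j$.

Divide $[1-\Sigma,1+\Sigma]$ into $N$ equal parts with midpoints $\nu_0,\dots,\nu_{N-1}$, and let $\ell$ be the least index with $\abs{\lambda-\nu_\ell}\le\Sigma/N$. We maintain the invariant
\begin{equation}\label{eq:inv}
\forall i\ge2:\quad\abs{P_i-2jw}<w\quad\text{and}\quad P_i\equiv\beta^i\ell\pmod{p_j} .
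\end{equation}

Select $v_1=-M$, where $M=4^{k+1}\beta$.
Then $0<P_1/M-\lambda<4^{-k}$, so $P_1$ determines $\lambda$, and with it $j$ and $\ell$.
The integers $v$ with $\beta P_1-\lambda v\equiv\beta^2\ell\pmod{p_j}$ form one class modulo $p_j$.
Select as $v_2$ a member of this class nearest to $(\beta P_1-2jw)/\lambda$.
Then $\abs{P_2-2jw}\le\lambda p_j/2\le4N/3<w$, which establishes \eqref{eq:inv} for $i=2$.

Now let \eqref{eq:inv} hold at step $i$.
The function $\dsf_{i+1}$ reads $j$ from the magnitude of $P_i$. It then reads $\ell$ from the residue of $P_i$, since $\beta$ is invertible modulo $p_j$ and $0\le\ell<p_j$.
It selects a multiple of $p_j$ nearest to $(\beta P_i-2jw)/\nu_\ell$.
This preserves the congruence. Because $0<\beta P_i-2jw<3\beta Kw$, we also have
\[
\abs{P_{i+1}-2jw}\le3\beta Kw\cdot\frac{3\Sigma}{2N}+\frac{4N}3\le\frac w2+\frac{4w}9<w .
\]
So \eqref{eq:inv} holds for all $i\ge2$, and $\abs{T_i}\le\frac32\cdot3Kw\le135\,SK^2$.
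\end{proof}

The linear dependence on $S$ is necessary.

\begin{thm}\label{thm:finlow}
Let $S\ge2$ and $2^k\ge\beta^2$.
If a binary design of radix $\beta$ has eventual tail bound $t$ for all $k$-bit $X\in[1/2,1)$ and all $k$-bit $Y$ in a cell of width $\Sigma$, then $t\ge S/2500$.
\end{thm}

\begin{proof}
Put $Q=2^k\ge64$ and $\rho=2t$. We may assume $\rho\le\beta/64$, since otherwise $t>S/128$.
Choose $X$ uniformly from its $Q/2$ values. Independently, choose $Y$ uniformly from the odd multiples of $1/Q$ in the cell, of which there are at least $\Sigma Q/2$.
The integer $QY$ is coprime to $B_i$ and is at least $Q$. By \eqref{eq:cong}, the map $X\mapsto R_i$ is therefore injective for each $Y$.
So every value of $(Y,R_i)$ has probability at most $4/(\Sigma Q^2)$.

Define
\[
\Phi_i=\sqrt{(1+\abs{R_i})/(1+\abs{R_{i+1}})} .
\]
The sums of $\mathbb{E}\ln\Phi_i$ over consecutive late steps telescope, so they are bounded.
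Hence some late $i$ has $\mathbb{E}\ln\Phi_i\ge\ln0.9$, and Jensen's inequality gives $\mathbb{E}\Phi_i\ge0.9$.
We now bound this expectation from above.

By injectivity, the event $\abs{R_i}\le1/32$ has probability at most $1/8+2/Q$. It contributes at most $0.2$.

Next fix a value $x$ of $R_i$ with $\abs{x}>1/32$, and let $v$ be the digit selected for it.
Since $\beta\abs{x}\ge2\rho$, we have $\abs{v}\ge(\beta\abs{x}-\rho)/2\ge\beta\abs{x}/4$.
The values $y=\beta x-vY$ that occur as $R_{i+1}$ lie in $[-\rho,\rho]$. They also lie in an arithmetic progression whose difference is at least $\beta\abs{x}/(2Q)$.
Comparing the sum of a unimodal function with its integral gives
\[
\sum_y(1+\abs{y})^{-1/2}\le1+\frac{2Q}{\beta\abs{x}}\cdot4\sqrt\rho\le\frac{9Q\sqrt\rho}{\beta\abs{x}} ,
\]
where the last step uses $\beta\abs{x}\le\beta\rho\le Q\sqrt\rho$.
Also $\sqrt{1+\abs{x}}\le6\sqrt{\abs{x}}$, and the sum of $\abs{x}^{-1/2}$ over the nonzero $k$-bit numbers in $[-\rho,\rho]$ is at most $4Q\sqrt\rho$. Altogether,
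\[
0.9\le0.2+\frac4{\Sigma Q^2}\cdot6\cdot\frac{9Q\sqrt\rho}\beta\cdot4Q\sqrt\rho=0.2+\frac{1728\,t}S . \qedhere
\]
\end{proof}

\section{Application}

\lead{One more bit per step}
The examples in~\cite{dsm} have $\Sigma=2^{-9}$ and $\Omega=5/8$.
At radix $512$ the bounds of the Proxy Theorem grow by $5/8$ at every step.
Rule \eqref{eq:kink} with radices $256,512,512,\dots$ instead gives $\abs{T_i}\le15/8$, and hence $\abs{v_i}\le961$ for $i\ge2$.
These digits satisfy the condition $\abs{v_i}<2\beta_i-1$ for the on-the-fly technique with a $2$-bit overlap described in~\cite{dsm}.

\lead{The size of the table}
Let $g$ be constant on each of $E$ intervals that partition $[1,2)$, and fix $t\in(1/2,1)$.
As $\beta\to\infty$, the least $E$ for which some design has eventual tail bound $t$ on real operands is
\[
(1+o(1))\,\frac{t\ln2}{2t-1}\,\beta .
\]
Indeed, for large $\beta$ Theorem~\ref{thm:small} excludes cells with $S=1/2$, and so also wider ones.
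It then forces $S\le1-1/(2t)+O(1/\beta)$ on every cell, while $\ln(Y_1/Y_0)=(2+o(1))\Sigma$.
A geometric partition with rounding to nearest attains the bound.

\lead{Division without a table}
The constant $g=2/3$ has accuracy $1/3$, and $[1,5/3]$ is a cell of width $1/4$.
By Theorem~\ref{thm:realup}, after two radix-$2$ steps one can divide in any radix $\beta\ge3$ with a selection function that sees only the partial remainder. All the digits have magnitude $O(\beta^{7/2})$.
By Theorem~\ref{thm:reallow}, every measurable design of this kind that converges on real operands needs digits of magnitude $\beta^{3-o(1)}$.

The proof of Theorem~\ref{thm:finup} also applies to $g=2/3$: the primes used exceed $3$, and $P_1$ still determines $\lambda$.
So for binary designs on $k$-bit operands with $2\log_2\beta\le k\le\beta^{o(1)}$, the least eventual digit bound of a convergent table-free divider is $\beta^{2+o(1)}$.

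\section{Conclusion}

For division, the Proxy Theorem is essentially optimal while its limiting bound for rounding to nearest is at most $1$.
Beyond that point other selection functions do better, and the condition $\beta\Sigma<1$ can be dropped at a polynomial cost in the size of the digits.

The exponent of that cost is $1$ for finite precision operands in the range stated above.
For real operands we have shown only that it lies between $2$ and $5/2$.
We have not determined the best bound for $1/2<S\le1$, and we have not treated square root, where the relative error of the proxy changes from step to step.

Theorems~\ref{thm:realup} and~\ref{thm:finup} describe what the recurrence can do and are not hardware proposals. Their constants are large, and their selection functions may cost more than the reciprocal table they replace.

\begin{thebibliography}{10}

\bibitem{avizienis}
A.~Avi\v{z}ienis.
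Arithmetic error codes: Cost and effectiveness studies for application in digital system design.
{\em IEEE Transactions on Computers}, C-20(11):1322--1331, 1971.

\bibitem{elm}
M.~D. Ercegovac, T.~Lang, and P.~Montuschi.
Very-high radix division with prescaling and selection by rounding.
{\em IEEE Transactions on Computers}, 43(8):909--918, 1994.

\bibitem{dsm}
W.~E. Ferguson~Jr, J.~Bingham, L.~Erk\"ok, J.~R. Harrison, and J.~Leslie-Hurd.
Digit serial methods with applications to division and square root (with mechanically checked correctness proofs).
arXiv:1708.00140, 2017.

\bibitem{kornerup}
P.~Kornerup.
Digit selection for SRT division and square root.
{\em IEEE Transactions on Computers}, 54(3):294--303, 2005.
Correction in arXiv:1411.6498, 2014.

\bibitem{mc}
P.~Montuschi and L.~Ciminiera.
Over-redundant digit sets and the design of digit-by-digit division units.
{\em IEEE Transactions on Computers}, 43(3):269--277, 1994.

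\bibitem{robertson}
J.~E. Robertson.
A new class of digital division methods.
{\em IRE Transactions on Electronic Computers}, EC-7(3):218--222, 1958.

\bibitem{shw}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde.
Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback.
arXiv:2608.19010, 2026.

\bibitem{shoup}
V.~Shoup.
{\em A Computational Introduction to Number Theory and Algebra}.
Cambridge University Press, second edition, 2009.

\bibitem{svoboda}
A.~Svoboda.
An algorithm for division.
{\em Information Processing Machines}, 9:25--32, 1963.

\bibitem{witsenhausen}
H.~S. Witsenhausen.
A counterexample in stochastic optimum control.
{\em SIAM Journal on Control}, 6(1):131--147, 1968.

\end{thebibliography}
\end{document}
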